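# The Reversal of Robustness in Zero-Sum Stochastic Games with Stable Action Sets and an Application to Queueing Control

Claude

*Autonomous unpublished manuscript*

Robust equilibria were proposed as a way to make play in stochastic games less sensitive to errors in the data. This paper determines what they do in finite two-player zero-sum discounted games when the uncertainty does not change which actions are worth playing. Suppose that the data of different state–action pairs vary independently, with fixed transition supports, and that every realization, including the history-dependent ones, leaves a game with unique optimal play. We prove that equilibrium play is then unique among all history-dependent strategies. It is stationary, and each player uses the strategy that is optimal for his *best-case* data. For almost every nominal game, this pair is the only stationary equilibrium whenever the uncertainty radius $\epsilon$ is below a threshold that is uniform over discount factors near one. If the uncertainty sets are also symmetric, robustness changes the range of the expected cost by only $O(\epsilon^3)$. Up to $O(\epsilon^2)$, it at least doubles the amount by which a player's strategy falls short of his best guarantee. We exhibit the reversal in a queueing control problem with wide uncertainty intervals.

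*Subject classifications:* games: stochastic; dynamic programming: Markov, finite state; queues: optimization.

## 1. Introduction

In a robust stochastic game, costs and transition probabilities are known only to lie in given sets, and each player evaluates strategies by his own worst case. Kardeş, Ordóñez, and Hall (2011) introduced this model and proved that stationary equilibria exist. One of their motivations was to make solutions less sensitive to the data.

Their main example is a zero-sum game between a router and a service provider, and it led them to three issues. First, the players fear different data, so the robust game is not zero-sum and the methods of Shapley (1953) appear to be lost. Second, they left open whether stationary strategies entail a loss of optimality. Third, their simulations suggested that robust strategies reduce variability, and they asked for a priori conditions that tell when the robust formulation is preferable.

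We address all three issues for zero-sum games. Our results concern the case in which the uncertainty affects the probabilities of the optimal actions but not their identity. There, a robust player behaves exactly like an optimist. For small symmetric uncertainty, he moves away from his nominal strategy as far as caution would require, but in the opposite direction.

### 1.1. Summary of Contributions

Throughout, there are two players, the underlying game is zero-sum, and the uncertainty preserves the supports of the transitions. Uncertainty is *rectangular* if the data of different state–action pairs vary independently.

1. For rectangular uncertainty, we give an a priori condition, *stability*, under which equilibrium play is unique among all history-dependent strategies (Theorem 1). Stationarity then costs nothing, and two zero-sum value iterations find the equilibrium. Each player uses his optimistic strategy and obtains only what he could have guaranteed alone. The theorem needs no separate bound on the size of the uncertainty.

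2. For almost every nominal game and all sufficiently small convex uncertainty sets, we prove a reversal for all stationary equilibria (Theorem 2). The data may be coupled within each state. The admissible radius does not shrink as the discount factor tends to one, and no irreducibility is assumed.

3. In the same setting, with rectangular and nearly symmetric sets, we prove three quantitative laws (Theorem 3). To first order, the equilibrium strategy is the mirror image of the safe strategy. The range of the expected cost is conserved up to third order. The exposure to the opponent's choice of reply at least doubles, up to second order.

4. In the queueing model, we give conditions under which the router's equilibrium policy depends only on the fastest service rates, although it fears the slowest (Proposition 2).

### 1.2. Outline of the Paper

Section 2 describes the model. Section 3 proves uniqueness in stable games, §4 treats small uncertainty, and §5 contains the queueing application. Section 6 concludes. The appendix proves the genericity results used in §4.

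### 1.3. Literature Review

The model combines robust Markov decision processes (Iyengar 2005, Nilim and El Ghaoui 2005) with robust one-shot games (Aghassi and Bertsimas 2006). It is widely used in multiagent learning (Zhang et al. 2020, Shi et al. 2024). Roch and Wang (2026) extend existence to average rewards under communication assumptions, and He and Parker (2026) study related verification problems. McMahan et al. (2024) show that computing an equilibrium is PPAD-hard even for zero-sum games with uncertain rewards, and they identify a tractable class in which the uncertainty decomposes across the players. Crespi et al. (2020) study one-shot equilibria as the uncertainty vanishes.

For one decision maker with a smooth objective, Gotoh et al. (2018, 2021) show that a little robustness buys a first-order reduction in sensitivity at a second-order cost. Theorem 3 shows that this tradeoff fails at mixed zero-sum equilibria.

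The idea closest to ours is classical. In a mixed equilibrium, each player's strategy is determined by the opponent's payoffs. It may give him only his security level, and without securing it (Aumann and Maschler 1972, Tsebelis 1989, Holler 1990). Lemma 1 is this observation in our setting. The new results are the exclusion of all other equilibria, the uniformity in the discount factor, and the quantitative laws.

Stability is an analogue of basis stability in interval linear programming (Rohn 1993). Generic regularity at a fixed discount factor is due to Doraszelski and Escobar (2010). To obtain uniformity, we use the semialgebraic approach of Bewley and Kohlberg (1976), together with the positivity of graph expansions for Markov chains, which Solan (2003) used to bound perturbations of the value.

## 2. Problem Setup

### 2.1. Zero-Sum Stochastic Games

There are finitely many states, and each player has finitely many actions at each state. If the players choose $a$ and $b$ at state $s$, player 1 pays $c_{sab}$ to player 2, and the next state has distribution $P_{sab}$. We fix the support $S_{sab}$ of each $P_{sab}$. The data $\theta=(c,P)$ then range over an open convex subset $\Theta$ of an affine space, which we equip with the maximum norm.

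Strategies $\sigma,\tau$ may be randomized and may depend on all past states and actions. We write $x,y$ for stationary strategies. For $0<\beta<1$, let $f(\theta;\sigma,\tau)$ be the expectation of $(1-\beta)\sum_{t\ge0}\beta^tc_{s_ta_tb_t}$. It is a vector indexed by the initial state, and relations between such vectors are meant coordinatewise.

For a vector $w$, define the matrix
$$M_s(\theta,w)_{ab}=(1-\beta)c_{sab}+\beta\sum_kP_{sabk}w_k .$$
The value $v(\theta)$ is the unique solution of $v_s=\operatorname{val}M_s(\theta,v)$, where the row player minimizes (Shapley 1953). A *saddle point of $\theta$* is a stationary pair that is optimal from every state. Equivalently, it is a saddle point of every matrix $M_s(\theta,v(\theta))$. Stationary best replies are also meant from every state. By the Bellman equation, any stationary strategy supported within the supports of a best reply is again a best reply.

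We use two facts about matrix games (Bohnenblust et al. 1950).

**(F1)** If the saddle point is unique, each player's pure best replies to the opponent's optimal strategy are exactly the actions in the support of his own.

**(F2)** The matrices with a unique saddle point form an open dense set. On this set the supports are locally constant, and the saddle point solves a nonsingular linear system. In particular, it is a smooth function of the matrix.

### 2.2. Robust Equilibria

An *uncertainty set* is a product $\mathcal U=\prod_s\mathcal U_s\subset\Theta$ of nonempty compact convex sets. It is *rectangular* if $\mathcal U_s=\prod_{a,b}\mathcal U_{sab}$. Since the data are realized anew at each visit, we define a *scenario* as a rule that selects an element of $\mathcal U_s$ after every history ending in $s$.

Let $U(\sigma,\tau)$ and $L(\sigma,\tau)$ be the supremum and infimum of the expected cost over scenarios. Player 1 minimizes $U$, and player 2 maximizes $L$. An *equilibrium from $s$* is a Nash equilibrium for $U_s$ and $L_s$. The *spread*
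$$\Gamma=U-L$$
measures how sensitive the expected cost is to the data.

For a stationary pair, robust dynamic programming shows that $U(x,y)=\max_{\theta\in\mathcal U}f(\theta;x,y)$, and that this vector is the unique solution of
$$w_s=\max_{\theta\in\mathcal U}x_s^\top M_s(\theta,w)y_s. \tag{1}$$
The same holds for $L$ with minima.

**Definition 1** (Kardeş et al. 2011). A stationary pair $(x,y)$ is a *robust Markov perfect equilibrium* (MPE) if, at every state, $x_s$ minimizes $\max_\theta\tilde x^\top M_s(\theta,U(x,y))y_s$ over mixed actions $\tilde x$, and $y_s$ maximizes $\min_\theta x_s^\top M_s(\theta,L(x,y))\tilde y$ over mixed actions $\tilde y$.

### 2.3. Safe and Optimistic Strategies

Let $\mathcal U$ be rectangular. Denote by $M_s^+(w)$ and $M_s^-(w)$ the entrywise maximum and minimum of $M_s(\theta,w)$ over $\mathcal U$. By contraction, the equations
$$v_s^+=\operatorname{val}M_s^+(v^+),\qquad v_s^-=\operatorname{val}M_s^-(v^-) \tag{2}$$
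have unique solutions, and $v^-\le v^+$. Write $M_s^\pm=M_s^\pm(v^\pm)$. Rectangularity gives $\theta^\pm\in\mathcal U$ with $M_s(\theta^\pm,v^\pm)=M_s^\pm$ for all $s$, so $v^\pm=v(\theta^\pm)$. Let $(x^\pm,y^\pm)$ be a saddle point of $\theta^\pm$.

Iterating (2) gives
$$U(x^+,\tau)\le v^+,\qquad L(\sigma,y^-)\ge v^-\qquad\text{for all }\sigma,\tau. \tag{3}$$
No better guarantees are possible, since $\theta^+$ and $\theta^-$ are admissible data. We call $x^+$ and $y^-$ the *safe* strategies. We call $x^-$ and $y^+$ the *optimistic* strategies, because each is optimal for the data most favorable to its user. The *exposure* of a stationary strategy of player 1 is
$$E(x)=\sup_yU(x,y)-v^+\ge0 .$$

**Example 1.** There is one state, with cost matrix
$$\begin{pmatrix}z&0\\0&1\end{pmatrix},\qquad z\in[1-\epsilon,1+\epsilon],\quad 0<\epsilon<1.$$
Only the first row is uncertain. The nominal strategy, for $z=1$, gives it probability $1/2$, and the safe strategy lowers this to $1/(2+\epsilon)$. In the unique MPE, player 1 *raises* it to $1/(2-\epsilon)$. Relative to nominal play, the spread rises from $\epsilon/2$ to $2\epsilon/(4-\epsilon^2)$. The exposure, nominally $\epsilon(1+\epsilon)/(4+2\epsilon)$, is multiplied by $4/(2-\epsilon)$.

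## 3. Uniqueness of Equilibrium

In this section $\mathcal U$ is rectangular.

**Definition 2.** State $s$ is *stable* if every matrix $M$ with $M_s^-\le M\le M_s^+$ entrywise has a unique saddle point. The game is stable if all its states are.

To interpret this, suppose a scenario is announced to both players. Their optimal first moves at $s$ are those of the matrix of current costs plus discounted continuation values, and this matrix lies in the box $[M_s^-,M_s^+]$. Conversely, use the data $(1-t)\theta^-+t\theta^+$ for the first action pair $(a,b)$ and forever after. As $t$ runs from 0 to 1, that entry moves continuously from one bound to the other, and $t$ can be chosen separately for each pair. Thus the game is stable exactly when optimal play is unique in every scenario.

By (F2), stability holds at a fixed $\beta$ for all sufficiently small sets around data with a unique saddle point. A $2\times2$ state is also stable whenever both diagonal intervals lie strictly on one side of both off-diagonal intervals.

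**Lemma 1.** *Suppose $\theta^+$ and $\theta^-$ have unique saddle points, with the same supports $I_s$ and $J_s$. Then $(x^-,y^+)$ is an MPE and an equilibrium from every state, with $U=v^+$ and $L=v^-$. It is the only MPE with these supports.*

*Proof.* Every row in $I_s$ is a best reply to $y_s^+$ in $M_s^+$. Hence $U(x^-,y^+)=v^+$ by (1), and player 1's condition in Definition 1 holds. For any $\sigma$, we have $U(\sigma,y^+)\ge f(\theta^+;\sigma,y^+)\ge v^+$. The argument for player 2 is symmetric.

Let $(x,y)$ be an MPE with these supports, and put $u=U(x,y)$. Every row in $I_s$ yields the minimum $u_s$ against $y_s$ in $M_s^+(u)$, so $u=U(x^+,y)$ by (1). Since $y$ is supported in $J$, (1) also gives $U(x^+,y)=v^+$. Thus $y_s$ guarantees $v_s^+$ in $M_s^+$, and $y=y^+$. Similarly, $x=x^-$. □

It remains to exclude equilibria with other supports and equilibria that depend on the history. We do so in two parts.

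**Part I.** The first part concerns one-shot games. Its hypothesis involves only zero-sum games, while its conclusion is about a game that is not zero-sum.

**Lemma 2.** *Suppose every matrix $M$ in a box has a unique saddle point $(x(M),y(M))$, and let $K\le R$ belong to the box. Consider the game in which the row player minimizes $x^\top Ry$ and the column player maximizes $x^\top Ky$. Its only equilibrium is $(x(K),y(R))$, and the two objectives there equal $\operatorname{val}R$ and $\operatorname{val}K$.*

*Proof.* By (F2) and connectedness, the supports $I,J$ are constant on the box. Hence $(x(K),y(R))$ is an equilibrium with the stated objectives.

Let $(\bar x,\bar y)$ be any equilibrium. We construct two matrices to compare it with. For $G,H\in[K,R]$, put
$$x=x(H),\qquad y=y(G),\qquad p=\bar x-x,\qquad q=\bar y-y.$$
Associate with $(G,H)$ the set of all $(G',H')\in[K,R]^2$ such that
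$$G'_{ab}=\begin{cases}K_{ab}&\text{if }p_a>0,\\R_{ab}&\text{if }p_a<0,\end{cases}\qquad
H'_{ab}=\begin{cases}R_{ab}&\text{if }q_b>0,\\K_{ab}&\text{if }q_b<0,\end{cases}$$
with the remaining entries unrestricted. This correspondence has nonempty convex values. Its graph is closed because $p$ and $q$ are continuous. By Kakutani's theorem it has a fixed point $(G,H)$.

At this fixed point, consider
$$T_1=p^\top Gy,\qquad T_2=-x^\top Hq,\qquad T_3=-p^\top R\bar y,\qquad T_4=\bar x^\top Kq.$$
Since $x$ has support $I$, it is a best reply to $y(G)$ in $G$, so $T_1\ge0$. Likewise $T_2\ge0$. We have $T_3,T_4\ge0$ because $(\bar x,\bar y)$ is an equilibrium.

If all four matrices were $K$, the sum would be $-p^\top Kq+p^\top Kq=0$. Subtracting $K$ from each matrix therefore gives
$$T_1+T_2+T_3+T_4=\sum_{a,b}(R_{ab}-K_{ab})\big[\min(p_a,0)\,y_b-\max(q_b,0)\,x_a-p_a\bar y_b\big].$$
If $p_a\ge0$, the bracket is nonpositive. If $p_a<0$, it equals $|p_a|q_b-\max(q_b,0)x_a$, which is nonpositive because $|p_a|\le x_a$. Hence all four $T_i$ vanish.

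By (F1), $T_2=0$ implies that $\bar y$ is supported in $J$. It is therefore a best reply to $x(R)$ in $R$. Since $T_3=0$ and $x$ has support $I$, every row in $I$ is a best reply to $\bar y$ in $R$. So $(x(R),\bar y)$ is a saddle point of $R$, and $\bar y=y(R)$. In the same way, $T_1=T_4=0$ gives $\bar x=x(K)$. □

**Part II.** We now apply Lemma 2 after each history. Let $d(s)$ be the least number of transitions in which an unstable state can be reached from $s$, with $d(s)=\infty$ if none can.

**Theorem 1 (Uniqueness and Reversal).** *Let $\mathcal U$ be rectangular. Every equilibrium from $s$, in history-dependent strategies, satisfies*
$$0\le v_s^+-U_s\le\beta^{d(s)}\|v^+-v^-\|,\qquad 0\le L_s-v_s^-\le\beta^{d(s)}\|v^+-v^-\| .$$
*If the game is stable, the optimistic pair $(x^-,y^+)$ is an equilibrium, and every equilibrium prescribes this pair after every history of positive probability.*

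*Proof.* By (3), every equilibrium from $s$ satisfies
$$v_s^-\le L_s\le U_s\le v_s^+. \tag{4}$$
Let $\gamma_s$ be the supremum of $\max(v_s^+-U_s,\,L_s-v_s^-)$ over these equilibria, with $\sup\emptyset=0$. Then $\gamma_s\le\|v^+-v^-\|$.

Fix an equilibrium from a stable state $s$, with first mixed actions $\bar x,\bar y$. Let $u_{abk}$ and $l_{abk}$ be the values of $U$ and $L$ for the continuation after actions $(a,b)$ and next state $k$. When $\bar x_a\bar y_b>0$, define
$$R_{ab}=\max_{\mathcal U_{sab}}\Big[(1-\beta)c_{sab}+\beta\sum_kP_{sabk}u_{abk}\Big],\qquad
K_{ab}=\min_{\mathcal U_{sab}}\Big[(1-\beta)c_{sab}+\beta\sum_kP_{sabk}l_{abk}\Big].$$
For the other pairs, put $R_{ab}=(M_s^+)_{ab}$ and $K_{ab}=(M_s^-)_{ab}$. A scenario makes independent choices after different histories and for different action pairs. Hence $U_s=\bar x^\top R\bar y$ and $L_s=\bar x^\top K\bar y$.

For $k\in S_{sab}$, the probability $P_{sabk}$ is bounded away from zero on $\mathcal U$. If also $\bar x_a\bar y_b>0$, an improvement in the continuation after $(a,b,k)$ would therefore be an improvement at $s$. So that continuation is an equilibrium from $k$. Applying (4) to these continuations gives
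$$M_s^-\le K\le R\le M_s^+ .$$

Next, $(\bar x,\bar y)$ is an equilibrium of the one-shot game $(R,K)$. If $\bar x_a>0$, player 1 can play $a$ and then continue as prescribed, at cost $(R\bar y)_a$. If $\bar x_a=0$, he can play $a$ and then switch to $x^+$, at cost at most $(R\bar y)_a$ by (3). In both cases $(R\bar y)_a\ge U_s$. The argument for player 2 is symmetric.

Lemma 2 now gives $(\bar x,\bar y)=(x(K),y(R))$, $U_s=\operatorname{val}R$, and $L_s=\operatorname{val}K$. Every entry of $M_s^+-R$ and of $K-M_s^-$ is at most $\beta\max_k\gamma_k$, where $k$ ranges over the successors of $s$. Consequently,
$$\gamma_s\le\beta\max_k\gamma_k ,$$
and iteration proves the first assertion.

If the game is stable, then $\gamma=0$. Hence $R=M_s^+$, $K=M_s^-$, and $(\bar x,\bar y)=(x_s^-,y_s^+)$. The same applies after each history of positive probability, since the continuation there is an equilibrium. Existence follows from Lemma 1. □

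The next example shows that uniqueness for all *constant* data is not enough. It also shows that robustness can help when it changes the actions used.

**Example 2.** At the initial state, the pair $(2,2)$ leads to an absorbing state of cost zero. The other three pairs lead to a common absorbing state of uncertain cost. Choose the costs so that the initial matrix is
$$\begin{pmatrix}z&z-1/2\\z+1/2&0\end{pmatrix},\qquad z\in[-1,1].$$
For every $z$, the unique saddle point is $(1,1)$, where $U=1$ and $L=-1$. Yet $(2,2)$ is also a robust equilibrium. It has $U=L=0$, so both players prefer it.

## 4. The Effect of Small Uncertainty

Stability can fail as $\beta\to1$, however small the uncertainty. Stationary equilibria nevertheless keep the same structure. We first isolate the properties needed, suppressing $\beta$ from the notation.

**Definition 3.** Nominal data $\theta^0$ are *regular on* $\mathcal D\subset(0,1)$ if there are a closed ball $N\subset\Theta$ centered at $\theta^0$, a constant $C$, and action sets $I_s,J_s$ such that the following hold for all $\beta\in\mathcal D$.

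- **(R1)** Every $\theta\in N$ has a unique saddle point $(x(\theta),y(\theta))$, with supports $I,J$.
- **(R2)** Let $\theta^1,\theta^2\in N$. If $x$ is a best reply to $y$ under $\theta^1$, and $y$ is a best reply to $x$ under $\theta^2$, then $(x,y)=(x(\theta^2),y(\theta^1))$.
- **(R3)** The logarithms of the positive coordinates of $x(\theta)$ and $y(\theta)$ have first and second derivatives bounded by $C$ on $N$.
- **(R4)** Each difference $\delta=v_k-v_l$ satisfies $|\delta(\theta)-\delta(\theta')|\le C\|\theta-\theta'\|\,(1-\beta+|\delta(\theta')|)$ on $N$.

**Proposition 1.** *(i) Data with a unique saddle point at $\beta$ are regular on $\{\beta\}$. (ii) Every $\theta^0\in\Theta$ outside the zero set of a certain nonzero polynomial is regular on some interval $(\beta_0,1)$.*

The proof is in the appendix.

Equilibrium probabilities can tend to zero as $\beta\to1$, so we measure changes in strategies on a logarithmic scale. On fixed supports, write $x_{sa}=e^{\xi_{sa}}/\sum_{a'}e^{\xi_{sa'}}$, and parametrize $y$ by $\eta$ in the same way. Let $m_s(k,a,b)$ be the normalized discounted frequency of $(k,a,b)$ from $s$, so that $f_s=\sum m_s(k,a,b)c_{kab}$.

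**Lemma 3.** *On a closed ball $N\subset\Theta$, every derivative of $m_s(k,a,b)$ of order at most three in $(\theta,\xi,\eta)$ has absolute value at most $C\,m_s(k,a,b)$. The constant is independent of $\beta$, $\xi$, $\eta$, and the supports. In particular, these derivatives of $f$ are uniformly bounded.*

*Proof.* Let $Q$ be the transition matrix induced by $(\theta,x,y)$, and give each arc $i\to j$, $i\ne j$, the weight $\beta Q_{ij}/(1-\beta)$. The matrix forest theorem (Chebotarev and Agaev 2002) states that
$$(1-\beta)\big[(\mathrm{Id}-\beta Q)^{-1}\big]_{sk}=F_{sk}/F.$$
Here $F$ sums the products of the arc weights over all spanning forests directed toward their roots, and $F_{sk}$ sums over those in which $s$ has root $k$. Thus $m_s(k,a,b)=x_{ka}y_{kb}F_{sk}/F$ is a ratio of polynomials in $x,y,P$ with nonnegative coefficients and bounded degree.

Each coordinate $g$ of $x$, $y$, or $P$ satisfies $|\partial^\alpha g|\le Cg$ for $|\alpha|\le3$. This property passes to products of boundedly many factors and to reciprocals of positive functions. It also passes to nonnegative linear combinations, with a constant that does not depend on the coefficients. Only those coefficients depend on $\beta$. □

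We say that $\mathcal U$ has *radius* $\epsilon$ if it lies within distance $\epsilon$ of $\theta^0$. We write $(x^0,y^0)$ for the nominal saddle point, and $\xi^0=\log x^0$, $\eta^0=\log y^0$ on the supports, with similar notation for other superscripts. All $O(\cdot)$ terms below are uniform in $\beta\in\mathcal D$, in $\mathcal U$, and in the initial state.

**Theorem 2 (Uniform Reversal).** *Let $\theta^0$ be regular on $\mathcal D$. There is $\epsilon_0>0$ such that the following hold for every $\beta\in\mathcal D$, every uncertainty set of radius $\epsilon\le\epsilon_0$, and every MPE $(x,y)$.*

*(a) There are $\theta^1,\theta^2\in\mathcal U$ that respectively maximize and minimize $f(\cdot;x,y)$, with $x=x(\theta^2)$ and $y=y(\theta^1)$. Thus each player uses the optimal strategy for a best case of his own.*

*(b) If $\mathcal U$ is rectangular, the MPE is unique and equals $(x^-,y^+)$.*

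*(c) For every $\theta\in\mathcal U$, $f(\theta;x,y)=f(\theta;x^0,y^0)+O(\epsilon^2)$.*

*Proof.* Take $\epsilon_0$ smaller than the radius of $N$.

(a) Put $u=U(x,y)$. The function $\tilde x^\top M_s(\theta,u)y_s$ is affine in $\tilde x$ and in the data at $s$. The minimax theorem gives data $\theta_s^1$ that maximize it at $\tilde x=x_s$, and against which $x_s$ is a minimizer. Hence $f(\theta^1;x,y)=u$, and $x$ is a best reply to $y$ under $\theta^1$. Construct $\theta^2$ in the same way for player 2, and apply (R2).

(b) We may choose $\theta^1$ so that $M_s(\theta^1,u)=M_s^+(u)$ for all $s$. Since $y=y(\theta^1)$ and $x$ is a best reply to it, $u=v(\theta^1)$. So $u$ solves the first equation in (2), which gives $u=v^+$ and $y=y^+$. Similarly, $x=x^-$. Existence follows from Lemma 1.

(c) Both $f(\theta^0;\cdot,y^0)$ and $f(\theta^0;x^0,\cdot)$ are constant on strategies with supports $I$ and $J$. The gradient of $f$ in $(\xi,\eta)$ therefore vanishes at $(\theta^0,\xi^0,\eta^0)$. By Lemma 3, it is $O(\epsilon)$ within distance $O(\epsilon)$ of that point. By (a) and (R3), the logarithms of $(x,y)$ are within $O(\epsilon)$ of $(\xi^0,\eta^0)$. Integrating the gradient proves the claim. □

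The argument for (a) also applies when only player 1 is robust and player 2 uses the nominal data. Then $\theta^2=\theta^0$, so player 1 plays exactly $x^0$. His caution changes only his opponent's strategy.

The appendix also proves the following bound on the exceptions.

**Corollary 1.** *For each compact $\Theta_0\subset\Theta$ there is a constant $C$ with this property. For every $\beta\in(0,1)$ and $\epsilon>0$, outside a set of centers $\theta^0\in\Theta_0$ of volume at most $C\epsilon$, conclusions (a) and (b) hold for all uncertainty sets of radius $\epsilon$.*

We now compare robust and nominal play more precisely. Fix $\kappa\ge0$, and call a set of radius $\epsilon$ *nearly symmetric* if its mirror image $2\theta^0-\mathcal U$ is within Hausdorff distance $\kappa\epsilon^2$ of $\mathcal U$. Products of centered intervals or norm balls have $\kappa=0$. The constants below may depend on $\kappa$.

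**Theorem 3 (Reflection, Conservation, and Doubling).** *Let $\theta^0$ be regular on $\mathcal D$. There is $\epsilon_0>0$ such that, for every $\beta\in\mathcal D$ and every rectangular, nearly symmetric set of radius $\epsilon\le\epsilon_0$, the unique MPE $(x^-,y^+)$ has the following properties.*

*(a) Reflection:*
$$\xi^--\xi^0=-(\xi^+-\xi^0)+O(\epsilon^2),\qquad \eta^+-\eta^0=-(\eta^--\eta^0)+O(\epsilon^2).$$

*(b) Conservation:*
$$\Gamma(x^-,y^+)=\Gamma(x^0,y^0)+O(\epsilon^3).$$

*(c) Doubling: uniformly over stationary $y$,*
$$U(x^-,y)-U(x^+,y)=2\,[U(x^0,y)-U(x^+,y)]+O(\epsilon^2). \tag{5}$$
*Consequently, $E(x^-)\ge2E(x^0)-O(\epsilon^2)$. If $y$ is supported in $J$, then $y$ is a robust best reply to $x^-$, and*
$$U(x^-,y)-v^+=\Gamma(x^0,y)-\Gamma(x^0,y^0)+O(\epsilon^2). \tag{6}$$
*The corresponding statements hold for player 2.*

*Proof.* (a) The data $\theta^+$ and $\theta^-$ need not be close to mirror images, because the optimizations that define them may have ties. We replace $\theta^-$ by equivalent data that are.

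Fix $(s,a,b)$. Let $\omega$ be the difference between the largest and smallest values of $v^-$ on $S_{sab}$, and put $\rho=1-\beta+\beta\omega$. Define
$$\Lambda(\theta,w)=M_s(\theta,w)_{ab}-M_s(\theta^0,w)_{ab}.$$
The map $\Lambda(\cdot,v^-)$ is linear in $\theta-\theta^0$ and has norm $O(\rho)$.

By (R4), the coordinates of $v^+-v^-$ on $S_{sab}$ differ from one another by $O(\epsilon(1-\beta+\omega))$. Since the coordinates of $P_{sab}-P^0_{sab}$ sum to zero,
$$\Lambda(\theta,v^+)-\Lambda(\theta,v^-)=O(\epsilon^2\rho)\qquad\text{for }\theta\in\mathcal U.$$
Now $\theta^+$ maximizes $\Lambda(\cdot,v^+)$, and $\theta^-$ minimizes $\Lambda(\cdot,v^-)$. Using near symmetry in the second step, we obtain
$$\Lambda(\theta^+,v^-)=\max_{\mathcal U}\Lambda(\cdot,v^-)+O(\epsilon^2\rho)=-\Lambda(\theta^-,v^-)+O(\epsilon^2\rho).$$
For $\tilde\theta=2\theta^0-\theta^+$, this says that
$$M_s(\tilde\theta,v^-)_{ab}-(M_s^-)_{ab}=t\rho,\qquad t=O(\epsilon^2).$$

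Modify $\tilde\theta$ by subtracting $t$ from $c_{sab}$ and moving the signed mass $t$ from a successor with the largest $v^-$ to one with the smallest. This lowers the entry by exactly $t\rho$. Doing so for every $(s,a,b)$ produces data $\hat\theta=2\theta^0-\theta^++O(\epsilon^2)$, which lie in $N$ for small $\epsilon$.

We have $M_s(\hat\theta,v^-)=M_s^-$ for all $s$, so $\hat\theta$ has value $v^-$ and saddle point $(x^-,y^-)$. Taylor's formula and (R3), applied at $\theta^+$ and $\hat\theta$, prove (a).

(b) Fix the initial state, and let $B$ be the bilinear form $\partial_\xi\partial_\eta f$ at $(\theta^0,\xi^0,\eta^0)$. It is uniformly bounded by Lemma 3. We claim that
$$U(x^0,y^0)=v^++B[\xi^+-\xi^0,\eta^+-\eta^0]+O(\epsilon^3). \tag{7}$$

For $\theta\in\mathcal U$, put $r_{kab}=(M_k^+)_{ab}-M_k(\theta,v^+)_{ab}\ge0$. Suppose a stationary pair satisfies $x_k^\top M_k^+y_k=v_k^+$ at every state. Subtracting the linear equations for $f$ gives
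$$v_s^+-f_s(\theta;x,y)=\frac1{1-\beta}\sum_{k,a,b}m_s(k,a,b)\,r_{kab}.$$
This applies to $(x^+,y^+)$, $(x^0,y^+)$, and $(x^+,y^0)$. Call the three resulting nonnegative numbers $e_0,e_1,e_2$. By Lemma 3 and (R3), the frequencies of these pairs agree up to factors $1+O(\epsilon)$. Hence $e_1+e_2\ge e_0$ for small $\epsilon$. All three numbers vanish at $\theta=\theta^+$.

The bound on third derivatives gives
$$f(\theta;x^0,y^0)-f(\theta;x^0,y^+)-f(\theta;x^+,y^0)+f(\theta;x^+,y^+)=B[\xi^+-\xi^0,\eta^+-\eta^0]+O(\epsilon^3).$$
The left side equals $f(\theta;x^0,y^0)-v^++(e_1+e_2-e_0)$. This yields the upper bound in (7) for every $\theta$, and the lower bound at $\theta^+$.

The same argument with minima gives
$$L(x^0,y^0)=v^-+B[\xi^--\xi^0,\eta^--\eta^0]+O(\epsilon^3).$$
By (a), the two terms involving $B$ differ by $O(\epsilon^3)$. Subtract, and recall that $\Gamma(x^-,y^+)=v^+-v^-$.

(c) Let $\ell_y=\partial_\xi f(\theta^0;\xi^0,y)$. For $x\in\{x^0,x^-\}$ and $\theta\in\mathcal U$, Lemma 3 gives
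$$f(\theta;x,y)-f(\theta;x^+,y)=\ell_y[\xi-\xi^+]+O(\epsilon^2).$$
The leading term does not depend on $\theta$, so the same formula holds for $U$ and for $L$. By (a), $\xi^--\xi^+=2(\xi^0-\xi^+)+O(\epsilon^2)$, which proves (5).

Since $U(x^+,y)\le v^+$, equation (5) implies
$$U(x^-,y)-v^+\ge2\,[U(x^0,y)-v^+]-O(\epsilon^2).$$
Taking suprema proves the claim about exposure.

If $y$ is supported in $J$, then $L(x^-,y)=v^-$ by (1). So $y$ is a robust best reply, and
$$U(x^-,y)-v^+=\Gamma(x^-,y)-\Gamma(x^-,y^+).$$
The formulas for $U$ and $L$ give $\Gamma(x^-,y)=\Gamma(x^0,y)+O(\epsilon^2)$. Together with (b), this proves (6). □

Robust equilibrium thus improves a player's worst-case cost by at most $O(\epsilon^2)$ over nominal play. By (b), even that gain comes at the opponent's expense, up to $O(\epsilon^3)$.

The added exposure, by contrast, is of order $\epsilon$ whenever some reply supported in $J$ has a larger spread than $y^0$ to first order. The equilibrium concept does not promise protection against arbitrary behavior of the opponent. But the loss in (6) arises when the opponent merely chooses another of his *best* replies. Example 1 shows that the error order in (b) and the factor 2 in (c) cannot be improved.

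## 5. A Queueing Control Application

In the model of Kardeş et al. (2011), the state $s\in\{0,\dots,S\}$ is the number of packets. The router, player 1, chooses an admission rate $\lambda_a$. The provider chooses a service level $b$, whose actual rate $\mu$ lies in an interval. From an interior state, the queue moves up with probability $p_{ab}=\lambda_a/(\lambda_a+\mu)$ and down otherwise. It reflects at $0$ and $S$. The router pays $h(s)+c_{ab}$, and the probability intervals form a rectangular set.

The *slow game* is the ordinary game with every service rate at its lower endpoint. The *fast game* uses the upper endpoints.

**Proposition 2.** *Let $h$ be nondecreasing. Then $v^+$ is the value of the slow game and $v^-$ is the value of the fast game. If both games have unique, completely mixed saddle points, there is exactly one completely mixed MPE. In it, the router plays optimally for the fast game, and the provider plays optimally for the slow game.*

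*This hypothesis holds for the costs, discount factor, and all five sets of intervals of Kardeş et al. (2011) when $2\le S\le25$.*

*Proof.* Consider either game, and put $V=v/(1-\beta)$. Set $V(-1)=V(1)$ and $V(S+1)=V(S-1)$. Then
$$V(s)=h(s)+\operatorname{val}\big[c_{ab}+\beta p_{ab}V(s+1)+\beta(1-p_{ab})V(s-1)\big].$$
Let $D(s)=V(s+1)-V(s-1)$, so that $D(0)=D(S)=0$. For interior $s$, subtract the equation at $s-1$ from the one at $s+1$. By monotonicity of the value, $D(s)-[h(s+1)-h(s-1)]$ lies between $\beta D(s-1)$ and $\beta D(s+1)$. Considering the minimum and maximum of $D$ gives
$$0\le D(s)\le\frac{\bar h}{1-\beta},\qquad \bar h=\max_{0<s<S}[h(s+1)-h(s-1)]. \tag{8}$$
Since $D\ge0$, the slowest rates maximize every entry and the fastest rates minimize it. The two values therefore solve (2), and Lemma 1 applies.

In the five instances, $\beta=0.95$, $h(0)=0$, and $h(s)=1.2\cdot1.9^{0.2s}$ for $s\ge1$. For $S\le25$ we have $\bar h<7$, so $\beta D\le133$. Up to an additive constant, the matrix at $s$ is
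$$\begin{pmatrix}50&70\\80&20\end{pmatrix}+\beta D(s)\,[p_{ab}],\qquad p_{1b}=\frac{t_b}{t_b+10},\quad p_{2b}=\frac{t_b}{t_b+25}.$$
The mean service times satisfy $2\le t_1\le20$ and $t_2=t_1+9$. Hence $p_{12}\ge\max(p_{11},p_{22})$, and
$$p_{11}-p_{21}\le\frac{15}{35+2\sqrt{250}}<\frac{30}{133},\qquad p_{22}-p_{21}\le\frac{225}{27\cdot36}<\frac{60}{133}.$$
Both off-diagonal entries thus exceed both diagonal entries, so the saddle point is unique and completely mixed. □

The fifth instance allows a nominal service time of 11 seconds to range from 2 to 20 seconds, so the reversal is not confined to narrow intervals. As long as the hypothesis holds, the router's policy in this equilibrium does not depend on the slow endpoints at all. Its departure from the nominal policy cannot be a precaution against slow service.

Kardeş et al. (2011) take $S=30$. Bound (8) is too crude for that buffer size, and we have not verified the hypothesis there.

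## 6. Concluding Remarks and Future Research

In a stable zero-sum game with rectangular uncertainty, stationary strategies lose nothing and zero-sum methods suffice. The equilibrium they produce gives each player only his security level, through a strategy designed for his best case. A player who wants that level guaranteed should use his safe strategy, which the same two equations (2) provide. An equilibrium can improve on the security levels only if some scenario changes which actions are optimal.

Stationarity can entail a loss without stability. In Example 1, the players can alternate between the pairs $(2,2)$ and $(2,1)$, whose costs are known. For $\beta$ near one, this yields about $1/2$, strictly between $v^-$ and $v^+$, and the usual threat of reverting to the MPE sustains it. Theorem 2 therefore cannot be extended to all history-dependent equilibria.

Our measure of sensitivity concerns the dependence of the expected cost on the data. The simulated standard deviations of Kardeş et al. (2011) also include the randomness of play, which we have not analyzed. Other open directions are to quantify the gains from changes of actions in unstable games, and to find which of the laws survive with more than two players.

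## Appendix

We use the following facts (Bochnak et al. 1998). Sets defined by first-order formulas over the reals are semialgebraic. A semialgebraic set with empty interior lies in the zero set of a nonzero polynomial. A semialgebraic function on an open set is $C^2$ off a closed semialgebraic set with empty interior. As $\beta\uparrow1$, a semialgebraic function of $\beta$ is either eventually zero or asymptotic to $\alpha(1-\beta)^r$, with $\alpha\ne0$ and $r$ rational.

Say that a statement holds *generically* if, for every $\theta^0$ off the zero set of some nonzero polynomial, it holds on $N\times(\beta_0,1)$ for some ball $N$ around $\theta^0$ and some $\beta_0<1$.

**Lemma 4.** *Let $Z\subset\Theta\times(0,1)$ and $\varphi:\Theta\times(0,1)\to\mathbb R$ be semialgebraic.*

*(i) Generically, $N\times(\beta_0,1)$ is contained in $Z$ or disjoint from it.*

*(ii) Generically, either $\varphi$ vanishes identically, or it has a constant nonzero sign and $\log|\varphi|$ has bounded first and second derivatives in $\theta$.*

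*Proof.* (i) Membership in $Z$ is determined by the signs of finitely many nonzero polynomials. Write each as $(1-\beta)^jg(\theta,\beta)$, where $g(\cdot,1)$ is not identically zero. If no $g(\theta^0,1)$ vanishes, all these signs are constant on some $N\times(\beta_0,1)$.

(ii) By (i), $\varphi$ is generically $C^2$ and of constant sign. Let $\chi$ be a first or second partial derivative of $\log|\varphi|$ in $\theta$, set to zero where $\varphi$ vanishes or is not locally $C^2$. It is semialgebraic, so it has a limit $\ell(\theta)\in[-\infty,\infty]$ as $\beta\uparrow1$. We show that $\chi$ is generically bounded, treating first derivatives before second derivatives.

Suppose $\ell=+\infty$ on an open set. By (i), on some $N\times(\beta_0,1)$ with $N$ inside this set, $\varphi$ is nonzero and $C^2$, and $\chi>0$. Write $\chi=\partial_i\Phi$, where $\Phi$ is $\log|\varphi|$ or one of its first derivatives. Take a segment in $N$ in the $i$th coordinate direction. By Fatou's lemma,
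$$|\Phi(\theta,\beta)-\Phi(\theta',\beta)|\to\infty$$
for any two distinct points of the segment.

If $\Phi=\log|\varphi|$, this is impossible: the asymptotic exponents of $\varphi$ are rational, so two points of the segment share one. If $\Phi$ is a first derivative, the result for first derivatives lets us choose $N$ and $\beta_0$ so that $\Phi$ is bounded, again a contradiction. The case $\ell=-\infty$ is the same.

Thus, off a semialgebraic set with empty interior, $\ell$ is finite and continuous. Applying (i) to the set where $\ell$ is finite and $|\chi-\ell|<1$ shows that $\chi$ is generically bounded. □

*Proof of Proposition 1.* Given (R1), it suffices for (R2) to show that $(x,y)$ has supports $I,J$. Indeed, $x(\theta^1)$ is then a best reply to $y$ under $\theta^1$, and $y$ is a best reply to $x(\theta^1)$. So $y=y(\theta^1)$, and similarly $x=x(\theta^2)$.

(i) Continuity of $v$ and (F2) give (R1). Shapley's equation is smooth near $(\theta^0,v(\theta^0))$, and its Jacobian in $v$ is the invertible matrix $\mathrm{Id}-\beta Q$. The implicit function theorem and (F2) give (R3) and (R4).

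As $\theta^1,\theta^2\to\theta^0$, every limit of pairs as in (R2) is a saddle point of $\theta^0$. These pairs therefore converge to $(x^0,y^0)$. Eventually their supports contain $I,J$, and by (F1) no other action is a best reply. This proves (R2).

(ii) Let $Z_0$ be the set of $(\theta,\beta)$ with more than one saddle point. For each $\beta$, its section has empty interior. To see this, use (F2) to approximate each $M_s(\theta,v(\theta))$ by a matrix with a unique saddle point, and add a small constant to restore its value. These matrices are realized by a small change of costs that leaves $v$ unchanged.

For supports $I',J'$, let $Z^1_{I'J'}$ consist of those $(\theta,\beta)$ for which some stationary $y$ with supports $J'$ has every stationary strategy supported in $I'$ as a best reply. Define $Z^2_{I'J'}$ with the players exchanged. All these sets are semialgebraic. By Lemma 4(i), generically $N\times(\beta_0,1)$ misses $Z_0$ and lies inside or outside each $Z^j_{I'J'}$.

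Take $x,y,\theta^1,\theta^2$ as in the hypothesis of (R2), with supports $I',J'$. Then $(\theta^1,\beta)\in Z^1_{I'J'}$ and $(\theta^2,\beta)\in Z^2_{I'J'}$. Both sets therefore contain all of $N\times(\beta_0,1)$. At each point of this product, the two witnessing strategies form a saddle point with supports $I',J'$. Taking $\theta^1=\theta^2$ proves (R1). The general case then gives $(I',J')=(I,J)$, and hence (R2).

Finally, apply Lemma 4(ii) to the coordinates of the saddle point, set to zero on $Z_0$, and to the differences $v_k-v_l$. This gives (R3) and (R4). □

*Proof of Corollary 1.* The sets $Z_0$ and $Z^j_{I'J'}$ are described by a fixed finite family of polynomials in $(\theta,\beta)$. Fix $\beta$, and let $g$ be the product of those that do not vanish identically in $\theta$. Its degree is bounded independently of $\beta$. On any ball in $\Theta$ free of zeros of $g$, the preceding argument proves (R1) and (R2). These are the only properties used in Theorem 2(a) and (b).

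For $\epsilon\le1$, the points of a fixed bounded set within distance $\epsilon$ of the zeros of a nonzero polynomial have volume at most $C\epsilon$. The constant depends only on the set, the dimension, and the degree (Wongkew 1993). This proves the claim when $\epsilon$ is less than both 1 and the distance from $\Theta_0$ to the boundary of $\Theta$. Enlarging $C$ covers the remaining $\epsilon$. □
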